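\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\barg}{\bar{g}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Why Does Normalization Converge? A First-Moment Proof for\\
Stochastically Preconditioned SGD under Heavy-Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Fang, Demmel and Lavaei on
\emph{stochastically preconditioned SGD} with step normalization. If the gradient
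noise has a bounded $p$-th moment, $p\in(1,2]$, the method converges at rate
$\mathcal{O}(T^{-\frac{p-1}{3p-2}})$ with known problem parameters and at rate
$\mathcal{O}(T^{-\frac{p-1}{2p}})$ without them. Earlier proofs of these rates
control the momentum error through a moment inequality for vector martingales or
through expansions of $\|\cdot\|^p$. We append one constant coordinate to the
error. Its expected length then satisfies a linear one-step recursion, which follows
from the triangle inequality and $2st\le s^2+t^2$. The assumptions, hyperparameters
and rates are unchanged, and the constants are explicit.
\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation*}
  \min_{\bx\in\R^d} f(\bx),
\end{equation*}
where $f$ is smooth, possibly nonconvex, and accessible through unbiased estimates
$\barg_k$ of $\nabla f(\bx_k)$. The noise is heavy-tailed: it has a moment of some
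order $p\in(1,2]$, and its variance may be infinite. Normalized SGD with momentum
\citep{CM20} reaches an average gradient norm of
$\mathcal{O}(T^{-\frac{p-1}{3p-2}})$ in $T$ steps \citep{HFH25,LZ25}, which matches
the lower bounds of \citet{Z20} and \citet{LZ25}.

Methods such as Adam, RMSProp and Shampoo also multiply the search direction by a
random positive definite matrix $D_k$, built from the same samples as the direction.
\citet{FDL26} call this stochastically preconditioned SGD (SPSGD). Their main theorem
says that the normalized update
\begin{equation*}
  \bx_{k+1}=\bx_k-\eta\frac{D_km_k}{\|D_km_k\|},\qquad
  m_k=\theta m_{k-1}+(1-\theta)\barg_k,
\end{equation*}
keeps the optimal rate however $D_k$ depends on the samples, provided its condition
number is bounded.

The one difficult step is to bound the expected norm of the momentum error
$\varepsilon_k=m_k-\nabla f(\bx_k)$. Their proof unrolls $\varepsilon_k$, passes to
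the $p$-th moment of its noise part, and applies a vector-valued Burkholder-type
inequality. That inequality takes three further steps: a three-case calculus bound
on $|a+b|^p$, an induction for scalar martingales, and a Gaussian projection from
vectors to scalars. We replace all of this by a direct recursion for a first moment.

Our contributions are the following.
\begin{enumerate}
\item We show that, for a suitable constant $r$, the vector
$z_k=(\varepsilon_k,r)\in\R^{d+1}$ satisfies
\begin{equation}\label{eq:rec}
  \E\|z_k\|\le\theta\,\E\|z_{k-1}\|+\theta L\eta+3(1-\theta)r,
\end{equation}
where $L$ is the smoothness constant. The proof involves one noise vector at a time
and never takes a $p$-th power of a sum.
\item We deduce both convergence theorems of \citet[Theorems 4.5 and 4.6]{FDL26} at
full strength. The whole argument, including descent and tuning, is in
Appendix~\ref{app:main} and relies on none of the works cited here.
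\end{enumerate}

\subsection{Related work}

\noindent\textbf{Martingale inequalities} are the usual route. \citet{HFH25} unroll
the error and use a vector form of the inequality of \citet{vBE65}, and \citet{FDL26}
follow this plan with a better constant. \citet[Lemma 4.3]{LZ25} instead prove a
vector inequality of Burkholder--Davis--Gundy type, using an adaptive regret bound
from online learning. Recent analyses of sign and matrix methods, which cover more
general settings, also rest on martingale inequalities \citep{Y26,C26,ZL26}.

\smallskip
\noindent\textbf{One-step recursions} were used for heavy-tailed normalized SGD by
\citet[Lemmas 6 and 7]{HLSD25}. Theirs is the closest argument we know, and it already
avoids unrolling. It tracks $\E\|\varepsilon_k\|^p$, and so needs an expansion of
$\|u+v\|^p$ for the noise, a second inequality with a tuned weight for the gradient
drift, and Young's inequality to return to the first power. Our recursion needs none
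of the three. Since it tracks a norm, the triangle inequality handles the drift, and
the result enters the descent bound as it stands.

\smallskip
\noindent\textbf{Smoothing and linearizing the norm} are old devices. The function
$(\|v\|^2+r^2)^{1/2}$ is the pseudo-Huber or Charbonnier penalty \citep{C97}. The two
remainder bounds behind Lemma~\ref{lem:noise} are familiar from the theory of the
spatial median \citep[see][]{MNO10}. Taking the smaller of them plays the role of
classical truncation, which \citet{KF26} use for the momentum noise of Adam, but leaves
no truncated variables to recenter and track. Martingale bounds for convex functions
other than powers appear in \citet{AR03} and \citet{P15}. Our contribution is to use
these devices to obtain \eqref{eq:rec}. The descent step and the tuning are standard,
and we credit them where they occur.

\smallskip
\noindent\textbf{Notation.} The norm is Euclidean. We write $\alpha=1-\theta$ and
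$\delta_k=\barg_k-\nabla f(\bx_k)$. The symbol $\E_k$ denotes expectation given the
history before $\barg_k$ is drawn, which determines $\bx_1,\dots,\bx_k$ and
$m_1,\dots,m_{k-1}$ (see also Remark~\ref{rem:cond}).

\section{Takeaway: One Extra Coordinate}

We first describe the idea informally. At each step the error is multiplied by
$\theta$, drifts by at most $L\eta$, and receives the centered perturbation
$\alpha\delta_k$. It therefore remembers about $1/\alpha$ steps.

\smallskip
\noindent\textbf{At the origin.} The norm has a corner there, so centering does not
help. One perturbation can add $\alpha\sigma$ to the expected length, where $\sigma$
is the noise level. Charging this amount for $1/\alpha$ steps gives only the trivial
bound $\sigma$.

\smallskip
\noindent\textbf{Away from the origin.} At distance at least $r$, the norm is close
to linear, and a linear function of a centered perturbation has mean zero. The cost
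per step falls to order $r(\alpha\sigma/r)^p$. An extra coordinate equal to $r$ keeps
the error this far from the origin. Restoring that coordinate after each contraction
costs $\alpha r$. The two costs balance at $r=\sigma\alpha^{1-1/p}$, which is the
noise term needed for the optimal rate.

\section{First Moments Suffice for Convergence}\label{sec:main}

Algorithm~\ref{alg} and the four assumptions below are those of \citet{FDL26}. We
allow $\theta=0$, which their tuning can produce, and specify the step when $m_k=0$.

\begin{algorithm}[ht]
\caption{Normalized SPSGD \citep{FDL26}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\bx_1\in\R^d$, $\theta\in[0,1)$, $\eta>0$.
\FOR{$k=1,\dots,T$}
  \STATE Draw $\barg_k$. Set $m_k=\barg_1$ if $k=1$, and
         $m_k=\theta m_{k-1}+\alpha\barg_k$ otherwise.
  \STATE Choose $D_k$, which may depend on $\barg_k$ and on the whole history.
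  \STATE Set $\bx_{k+1}=\bx_k-\eta u_k$, where $u_k=D_km_k/\|D_km_k\|$
         (and $u_k=0$ if $m_k=0$).
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{a1}
The gap $\Delta=f(\bx_1)-\inf f$ is finite.
\end{assumption}

\begin{assumption}[Smoothness]\label{a2}
The gradient $\nabla f$ is $L$-Lipschitz, with $L>0$.
\end{assumption}

\begin{assumption}[Noise]\label{a3}
There are $p\in(1,2]$ and $\sigma\ge0$ with $\E_k\delta_k=0$ and
$\E_k\|\delta_k\|^p\le\sigma^p$ for all $k$.
\end{assumption}

\begin{assumption}[Preconditioner]\label{a4}
Each $D_k$ is symmetric positive definite, with condition number at most a
deterministic constant $\kappa_D$.
\end{assumption}

We measure stationarity by $G_T=\frac1T\sum_{k=1}^T\E\|\nabla f(\bx_k)\|$. All
statements of this section are proved in Appendix~\ref{app:main}.

\subsection{When the problem parameters are known}

\begin{theorem}[\citealp{FDL26}, Theorem 4.5]\label{thm:known}
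Let Assumptions~\ref{a1}--\ref{a4} hold and let $T\ge1$. With
\[
  1-\theta=\min\Bigl\{1,\max\Bigl\{
  \Bigl(\frac{\Delta L}{\sigma^2T}\Bigr)^{\frac{p}{3p-2}},\,
  T^{-\frac{p}{2p-1}}\Bigr\}\Bigr\},\qquad
  \eta=\sqrt{\frac{(1-\theta)\Delta}{LT}}
\]
(and $\theta=0$ if $\sigma=0$), Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:known}
  G_T\le\sqrt{\kappa_D}\left(3\sqrt{\frac{\Delta L}{T}}
  +8\,\frac{\sigma}{T^{\frac{p-1}{2p-1}}}
  +9\,\frac{(\Delta L)^{\frac{p-1}{3p-2}}\sigma^{\frac{p}{3p-2}}}
           {T^{\frac{p-1}{3p-2}}}\right).
\end{equation}
\end{theorem}

\subsection{When the problem parameters are unknown}

\begin{theorem}[\citealp{FDL26}, Theorem 4.6]\label{thm:unknown}
Let Assumptions~\ref{a1}--\ref{a4} hold and let $T\ge1$. With $1-\theta=T^{-1/2}$ and
$\eta=T^{-3/4}$, Algorithm~\ref{alg} satisfies
\[
  G_T\le\sqrt{\kappa_D}\left(\frac{\Delta+2L}{T^{1/4}}
  +\frac{8\sigma}{T^{\frac{p-1}{2p}}}\right).
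\]
\end{theorem}

\begin{remark}
The original statements use $\mathcal{O}(\cdot)$, which absorbs the same factor
$\sqrt{\kappa_D}$. Both parameter choices appear in \citet{LZ25} for $D_k=I$.
\end{remark}

\subsection{The preconditioner only changes an angle}

The cosine of the angle between $m_k$ and $D_km_k$ is at least $1/\sqrt{\kappa_D}$.
This gives the descent bound of \citet[Lemma 4.9]{FDL26}, which extends that of
\citet{CM20}. It holds on every sample path, so the dependence of $D_k$ on the noise
plays no role.

\begin{lemma}\label{lem:descent}
Under Assumptions~\ref{a1}, \ref{a2} and \ref{a4},
\[
  \frac1{\sqrt{\kappa_D}}\sum_{k=1}^T\|\nabla f(\bx_k)\|
  \le\frac{\Delta}{\eta}+\frac{L\eta T}{2}+2\sum_{k=1}^T\|\varepsilon_k\|.
\]
\end{lemma}

\subsection{Centered noise adds little to a long vector}

Our only tool for the noise concerns a single random vector.

\begin{lemma}\label{lem:noise}
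Let $a$ be a fixed vector with $\|a\|\ge r>0$, let $w$ be a random vector with
$\E w=0$, and let $p\in[1,2]$. Then
\[
  \E\|a+w\|\le\|a\|+2r^{1-p}\,\E\|w\|^p.
\]
\end{lemma}

The extra coordinate makes the hypothesis $\|a\|\ge r$ automatic. One application of
the lemma gives \eqref{eq:rec}, and hence the following bound.

\begin{lemma}\label{lem:error}
Under Assumptions~\ref{a2} and \ref{a3}, for $1\le k\le T$,
\[
  \E\|\varepsilon_k\|\le\theta^{k-1}\sigma+\frac{\theta L\eta}{\alpha}
  +3\sigma\alpha^{1-1/p}.
\]
\end{lemma}

\section{What Happens with Clipping?}

\citet{FDL26} contrast their theorems with two clipped methods without momentum:
\[
  \bx_{k+1}=\bx_k-\eta\min\Bigl\{1,\frac{\tau}{\|\barg_k\|}\Bigr\}D_k\barg_k,
  \qquad
  \bx_{k+1}=\bx_k-\eta\min\Bigl\{1,\frac{\tau}{\|D_k\barg_k\|}\Bigr\}D_k\barg_k.
\]
For large $\tau$ and small $\eta$, they identify a covariance term that obstructs the
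descent analysis, and exhibit it at one iterate (their Example 5.5). This discussion
is independent of the two theorems. For completeness, we note that their two-point
construction, placed on a quadratic, shows non-convergence directly.

\begin{example}\label{ex:clip}
Let $d=1$, $f(x)=x^2/2$ and $x_1=1/2$. Let $\barg_k=x_k+\xi_k$ and $D_k=2-\xi_k$, where
the $\xi_k$ are independent uniform signs. Assumptions~\ref{a1}--\ref{a4} hold, and
$1\le D_k\le3$. For every $\tau\ge6$ and $0<\eta\le1/3$, both clipped methods have
$\E|f'(x_k)|\ge1/2$ for all $k$. See Appendix~\ref{app:clip}.
\end{example}

\section{Discussion}

\subsection{The $p$-th moment need not be finite}

The proof survives when the quantities in a $p$-th moment argument are infinite. Let
$1<p<2$, and weaken the moment bound in Assumption~\ref{a3} to
$\mathbb{P}_k(\|\delta_k\|>s)\le(\sigma/s)^p$ for all $s>0$. (\citet{N26} study
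clipping under weak moment conditions of this kind.) With $r=\sigma\alpha^{1-1/p}$,
the variable $t=\alpha\|\delta_k\|/r$ has $\mathbb{P}_k(t>s)\le\alpha s^{-p}$, so
\[
  \E_k\min\{t,t^2\}\le\alpha\int_0^12s^{1-p}\,ds+\alpha\int_1^\infty s^{-p}\,ds
  =c_p\alpha,\qquad c_p=\frac2{2-p}+\frac1{p-1}.
\]
Inequality \eqref{eq:R} below then gives \eqref{eq:rec} with $1+2c_p$ in place of $3$.
Since also $\E\|\delta_1\|\le p\sigma/(p-1)$, both theorems hold with constants that
depend on $p$.

\subsection{What the longer proof still provides}

The Burkholder-type inequality of \citet{FDL26} bounds the $p$-th moment of a
martingale. We bypass it and do not reprove it. It yields the numerical constant
$2^{2/p-1}$ where Lemma~\ref{lem:error} has $3$, a difference that does not affect
their theorems as stated.

\section{Conclusion}

The analysis of a normalized method needs only the first moment of the momentum
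error. After one constant coordinate is appended, that moment can be bounded step by
step. This proves the worst-case rates for normalized SPSGD with no martingale moment
inequality and no expansion of $\|\cdot\|^p$.

\appendix

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Let $\lambda\le\Lambda$ be the extreme eigenvalues of $D_k$. Multiplying the bounds
$m_k^\top D_km_k\ge\lambda\|m_k\|^2$ and $m_k^\top D_km_k\ge\|D_km_k\|^2/\Lambda$
gives $m_k^\top u_k\ge\|m_k\|/\sqrt{\kappa_D}$. Using smoothness, $\|u_k\|\le1$ and
$\kappa_D\ge1$, we get
\[
  \frac{f(\bx_k)-f(\bx_{k+1})}{\eta}+\frac{L\eta}2
  \ge\nabla f(\bx_k)^\top u_k
  \ge\frac{\|m_k\|}{\sqrt{\kappa_D}}-\|\varepsilon_k\|
  \ge\frac{\|\nabla f(\bx_k)\|}{\sqrt{\kappa_D}}-2\|\varepsilon_k\|.
\]
Sum over $k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $R=\|a+w\|-\|a\|-a^\top w/\|a\|$. The triangle and Cauchy--Schwarz inequalities
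give $R\le2\|w\|$. Expanding the right side of
$2\|a\|\,\|a+w\|\le\|a\|^2+\|a+w\|^2$ gives $R\le\|w\|^2/(2\|a\|)$. Hence, with
$t=\|w\|/r$,
\begin{equation}\label{eq:R}
  R\le2r\min\{t,t^2\}\le2rt^p.
\end{equation}
Take expectations and use $\E[a^\top w]=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
Assume $\sigma>0$; the case $\sigma=0$ follows by letting $\sigma\downarrow0$. Put
$r=\sigma\alpha^{1-1/p}$, so that $r^{1-p}(\alpha\sigma)^p=\alpha r$, and let
$z_k=(\varepsilon_k,r)\in\R^{d+1}$. For $k\ge2$ the momentum update reads
$\varepsilon_k=\theta\varepsilon_{k-1}+\theta s_k+\alpha\delta_k$, where
$s_k=\nabla f(\bx_{k-1})-\nabla f(\bx_k)$ has norm at most $L\eta$. Thus
\[
  z_k=a_k+(\alpha\delta_k,0),\qquad a_k=\theta z_{k-1}+(\theta s_k,\alpha r).
\]
The vector $a_k$ is determined before $\barg_k$ is drawn, and its last coordinate is
$r$. Lemma~\ref{lem:noise} and the triangle inequality therefore give
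\[
  \E_k\|z_k\|\le\|a_k\|+2\alpha r\le\theta\|z_{k-1}\|+\theta L\eta+3\alpha r,
\]
which proves \eqref{eq:rec}. With $c=\theta L\eta/\alpha+3r$, this says
$\E\|z_k\|-c\le\theta(\E\|z_{k-1}\|-c)$. Since
$\E\|z_1\|\le\E\|\delta_1\|+r\le\sigma+c$, we obtain
$\E\|\varepsilon_k\|\le\E\|z_k\|\le\theta^{k-1}\sigma+c$.
\end{proof}

Insert Lemma~\ref{lem:error} into the expectation of Lemma~\ref{lem:descent}. As
$\sum_{k\ge1}\theta^{k-1}=1/\alpha$ and $1/2+2\theta/\alpha\le2/\alpha$,
\begin{equation}\label{eq:master}
  \frac{G_T}{\sqrt{\kappa_D}}\le\frac{\Delta}{\eta T}+\frac{2L\eta}{\alpha}
  +\frac{2\sigma}{\alpha T}+6\sigma\alpha^{1-1/p}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:known}}

If $\Delta=0$, then $\eta=0$ and the iterates stay at a minimizer, so let $\Delta>0$.
Write the bracket in \eqref{eq:known} as $3A+8B+9C$. By the choice of $\eta$, the
first two terms of \eqref{eq:master} sum to $3A/\sqrt\alpha$. This settles the case
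$\sigma=0$, where $\alpha=1$. Otherwise, $U=T^{-\frac p{2p-1}}\le1$ and
$V=(A/\sigma)^{\frac{2p}{3p-2}}$ satisfy
\[
  \frac{\sigma}{UT}=\sigma U^{1-1/p}=B,\qquad
  \frac{A}{\sqrt V}=\sigma V^{1-1/p}=C.
\]
The number $\alpha=\min\{1,\max\{U,V\}\}$ is at least $\min\{1,V\}$, at least $U$, and
at most $\max\{U,V\}$. These three facts give, in order,
\[
  \frac{A}{\sqrt\alpha}\le A+C,\qquad
  \frac{\sigma}{\alpha T}\le B,\qquad
  \sigma\alpha^{1-1/p}\le B+C.
\]
So the right side of \eqref{eq:master} is at most $3(A+C)+2B+6(B+C)=3A+8B+9C$. \qed

\subsection{Proof of Theorem~\ref{thm:unknown}}

The right side of \eqref{eq:master} equals
$(\Delta+2L)T^{-1/4}+2\sigma T^{-1/2}+6\sigma T^{-\frac{p-1}{2p}}$, and
$\frac{p-1}{2p}\le\frac12$. \qed

\begin{remark}[Conditioning]\label{rem:cond}
\citet{FDL26} write $\E_k$ as $\E[\,\cdot\mid\bx_k]$ and treat the $\delta_k$ as
martingale differences. With fresh samples at each step, this agrees with our
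convention. What their proof uses is $\E[\delta_k\mid\delta_1,\dots,\delta_{k-1}]=0$
and $\E\|\delta_k\|^p\le\sigma^p$, and these conditions suffice here too. Apply the
proof of Lemma~\ref{lem:error}, with no drift term and with total expectations, to
$n_1=\delta_1$, $n_k=\theta n_{k-1}+\alpha\delta_k$. Then add the pathwise bound
$\|\varepsilon_k-n_k\|\le\theta L\eta/\alpha$.
\end{remark}

\section{Proof of Example~\ref{ex:clip}}\label{app:clip}

If $|x_k|\le1$, then $|\barg_k|\le|D_k\barg_k|\le6$, so neither method clips and
\[
  x_{k+1}=(1-\eta D_k)x_k+\eta D_k(-\xi_k).
\]
This is a convex combination of points of $[-1,1]$, so by induction the formula holds
for all $k$. Since $\E_kD_k=2$ and $\E_k[D_k\xi_k]=-1$, we have
$\E x_{k+1}=(1-2\eta)\E x_k+\eta$. Hence $\E x_k=1/2$ for all $k$, and
$\E|f'(x_k)|=\E|x_k|\ge1/2$. \qed

\end{document}
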